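# A VARIABLE METRIC BUNDLE METHOD FOR CONVEX FUNCTIONS THAT ARE SMOOTH ALONG UNKNOWN MOVING SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function on $\mathbb R^n$ with an oracle that returns a value and one subgradient. We assume that, in a ball about a minimizer, every point lies on an affine subspace of codimension at most $m$ along which the function rises at most quadratically, with curvature $L$. The subspaces are unknown and may vary arbitrarily from point to point. Given a bound $R$ on the distance to the minimizer, a deterministic bundle method reaches accuracy $\varepsilon$ in
$$O\Big(\sqrt{mLR^2/\varepsilon}+m\log\big(2+GR/(\sqrt m\,\varepsilon)\big)\Big)$$
oracle calls, null steps included, where $G$ bounds the subgradients on the ball. Under quadratic growth about a unique minimizer, with known modulus $\mu$, it needs $O(m+\sqrt{mL/\mu})$ calls per digit, apart from an additive term independent of $\varepsilon$. For a maximum of $m$ smooth functions, the best earlier bound known to us is $O(m\sqrt{L/\mu})$ calls per digit. Our bounds do not depend on $n$, and the method does not use $m$, $L$, or $G$. In high dimension, for $G\ge4LR$ and small $\varepsilon$, the first bound is optimal in order among deterministic methods, and so is the number of calls per digit when $L\ge2m\mu$. The absolute constants are large.

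**Key words.** bundle method, variable metric, space decomposition, Moreau–Yosida regularization, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$ with value $f^*$. An oracle call at $x$ returns $f(x)$ and one arbitrary subgradient $g(x)\in\partial f(x)$. We are given a point $x^0$ and a number $R>0$ with $\|x^0-x^*\|\le R$. Norms are Euclidean, $\Omega$ is the closed ball of radius $3R$ about $x^*$, and $C$ denotes an absolute constant that may change from line to line.

Mifflin, Sun, and Qi [15] solve (1.1) by applying the BFGS method to the Moreau–Yosida regularization of $f$, which they evaluate approximately with an inner bundle algorithm. Their superlinear rate counts outer iterations only, and they point out that the inner problems may become harder and harder. As a remedy they propose decomposing the space and varying the metric, so that cutting planes work mainly in the subspace where they are effective. This proposal raises a quantitative question. If $f$ is nonsmooth in only a few directions at each point, but these directions are unknown and change with the point, how many oracle calls does (1.1) require in total?

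We answer this question under the following hypothesis.

**Assumption A.** There are an integer $m\ge1$ and numbers $L\ge0$ and $G>0$ with these properties. All subgradients at points of $\Omega$ have norm at most $G$. For each $x\in\Omega$ there is a linear subspace $U(x)$ of codimension at most $m$ such that
$$f(x+d)\le f(x)+\frac L2\|d\|^2\quad\text{for all }d\in U(x)\text{ with }\|d\|\le R.\tag{1.2}$$

We write $V(x)=U(x)^\perp$, in analogy with the $\mathcal{VU}$-decomposition of [11]. No continuity of $U(\cdot)$, active manifold, or strict complementarity is required. Smooth functions have $m=1$. The assumption also covers convex functions that are maxima of $m$ smooth functions, or Lipschitz functions of $m$ smooth functions. The latter can have exponentially many smooth pieces, as $\ell_1$ penalty functions do, or no finite description by pieces, as happens for eigenvalue functions.

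We also allow a known $\mu\ge0$ such that
$$f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\quad\text{for all }x\in\Omega.\tag{1.3}$$
The choice $\mu=0$ is always valid. Our main result, Theorem 5.5, is that under Assumption A a deterministic bundle method finds and certifies an $\varepsilon$-optimal point in
$$O\left(\sqrt{\frac{mLR^2}{\varepsilon}}+m\log\Big(2+\frac{GR}{\sqrt m\,\varepsilon}\Big)\right)\tag{1.4}$$
calls if $\mu=0$, and in
$$O\left(\Big(m+\sqrt{\frac{mL}{\mu}}\Big)\log\Big(2+\frac{\mu R^2}{\varepsilon}\Big)+m\log\Big(2+\frac{G}{\mu R}\Big)\right)\tag{1.5}$$
calls if $\mu>0$. Thus the accelerated rates of smooth optimization survive, at the price of a factor $\sqrt m$ and an additive cost like that of cutting planes in $\mathbb R^m$. We show that deterministic methods in high dimension must pay both.

For general Lipschitz functions, the dimension-free rates of bundle methods are sublinear [5, 9]. Fast local rates under structural hypotheses appear in [4, 6, 8, 14]. Gladin [7] adapts a cutting-plane method to a single subspace discovered from the subgradients. The closest work is that of Zhang and Sra [23] and Lin and Zhang [12, 13] on functions with $m$ unknown smooth pieces. Under quadratic growth, Lin and Zhang obtain $O(m(1+\sqrt{L/\mu}))$ calls per digit. In the unconstrained case their class satisfies Assumption A (Proposition 5.1). So for a unique minimizer, (1.5) reduces their coefficient to $m+\sqrt{mL/\mu}$, and it replaces the number of pieces by a codimension. Their results allow constraints, nonunique minimizers, and unknown $\mu$, which we do not treat.

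The expression $m+\sqrt{mL/\mu}$ is familiar from randomized methods for sums of $m$ functions [1, 10], where deterministic methods cannot attain it [22]. There is no conflict, because an oracle for a maximum itself selects the piece whose gradient it returns.

Several tools are borrowed. The trial points have the form used in accelerated methods [18, 9]. Leverage scores and a log-determinant potential come from Vaidya [21]. Related regularized metrics occur in [3, 17], and a cutting-plane metric with delayed updates occurs in [19]. Step 3 of our algorithm is a form of recursive regularization [2]. The discounted determinant in Lemma 5.3 resembles a device from nonstationary bandit problems [20]. The new ingredient is a link between the age of a cut and its direction. Retained cuts lose accuracy slowly, so recent ones lie near $V(x)$, and this limits the growth of the determinant however $V(x)$ moves.

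Section 2 describes the bundle and section 3 the algorithm. Section 4 contains estimates that do not use Assumption A. Section 5 proves the rates and applies them to the Moreau–Yosida subproblem. Section 6 gives the lower bounds, and section 7 concludes.

## 2. The bundle and its metric.

Fix $\theta=10^{-6}$. A *state* consists of an incumbent point $x$, an auxiliary point $p$, positive numbers $W,\gamma,\kappa$, and a finite list of *elements* $(\psi_i,w_i,z_i)$, called the bundle. Here $\psi_i$ is an affine function with gradient $-g_i$ and $\psi_i(x^*)\ge0$, the weight $w_i$ is positive, and $|z_i|\le1/2$. The number $(1+z_i)w_i$ acts as a multiplier for the cut $\psi_i\ge0$.

Let $B$ be the matrix with rows $b_i^T$, where $b_i=w_ig_i/\sqrt{\gamma\kappa}$. Define the metric, the scores, and the residuals by
$$H=I+B^TB,\qquad \sigma_i=b_i^TH^{-1}b_i,\qquad r_i=z_i+w_i\psi_i(p)/\kappa .$$
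A state is *balanced* if $r=0$ and every element has $|z_i|<1/4$ and $\sigma_i\le16\theta$. In a balanced state,
$$w_i|\psi_i(p)|\le\kappa/4\quad\text{for all }i.\tag{2.1}$$

The analysis uses two potentials:
$$E=\frac\gamma2\|p-x^*\|^2+W(f(x)-f^*)+\sum_i\Big[\frac\kappa2z_i^2+(1+z_i)w_i\psi_i(x^*)\Big],\tag{2.2}$$
$$\Phi=\log\det H+300\sum_i\min\{\sigma_i,\theta\}.$$
Every term of $E$ is nonnegative. If $\lambda_j$ are the eigenvalues of $B^TB$, then
$$D:=\sum_i\sigma_i=\operatorname{tr}(I-H^{-1})=\sum_j\frac{\lambda_j}{1+\lambda_j}\le\log\det H.$$
Consequently
$$0\le\Phi\le301\log\det H.\tag{2.3}$$

A *move by $\zeta$* replaces $z$ by $z+\zeta$ and $p$ by $p-\sqrt{\kappa/\gamma}\,B^T\zeta$.

LEMMA 2.1. *A move by $\zeta$ changes $r$ by $(I+BB^T)\zeta$ and changes $E$ by*
$$\kappa\Big(r^T\zeta+\frac12\|\zeta\|^2+\frac12\|B^T\zeta\|^2\Big).$$

*Proof.* The displacement of $p$ is $-\gamma^{-1}\sum_i\zeta_iw_ig_i$. Hence $w_i\psi_i(p)/\kappa$ increases by $b_i^TB^T\zeta$, which proves the first claim. The first term of $E$ changes by
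$$\sum_i\zeta_iw_i\big(\psi_i(p)-\psi_i(x^*)\big)+\frac\kappa2\|B^T\zeta\|^2 .$$
The sum in (2.2) changes by $\kappa z^T\zeta+\frac\kappa2\|\zeta\|^2+\sum_i\zeta_iw_i\psi_i(x^*)$. Adding these gives the second claim. ∎

The following procedure takes the place of the usual quadratic programming subproblem. It makes no oracle calls.

**Balancing procedure.**

(a) While some score exceeds $16\theta$, perform a round of *splitting*: simultaneously replace every element $(\psi_i,w_i,z_i)$ having $\sigma_i>16\theta$ by two copies of $(\psi_i,w_i/4,0)$.

(b) If some element has $|z_i|\ge1/4$, *delete* one such element and go to (a).

(c) If $r=0$, stop. Otherwise let $\zeta=-(I+BB^T)^{-1}r$, move by $s\zeta$ for the largest $s\in(0,1]$ with $\|z+s\zeta\|_\infty\le1/4$, and go to (b).

Splitting and deletion leave $p$ unchanged. The past contribution of a deleted cut therefore stays in $p$, as in subgradient aggregation.

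LEMMA 2.2. *Suppose the procedure starts from a state whose scores are at most $16\theta$.*

(i) *Neither $E$ nor $H$ ever increases, and each deletion lowers $E$ by at least $\kappa/32$.*

(ii) *A deletion lowers $\Phi$ by at most $320\theta$. A round of splitting raises $\Phi$ by at least $33\theta$ for each element split.*

(iii) *The procedure stops after finitely many operations, in a balanced state.*

*Proof.* (i) The bound $|z_i|\le1/2$ is preserved. A move leaves $H$ unchanged and changes $E$ by
$$\kappa(s^2/2-s)\,r^T(I+BB^T)^{-1}r\le0.$$
A deletion lowers $H$ and removes from $E$ a term of size at least $\kappa z_i^2/2\ge\kappa/32$. An element about to be split contributes at least $w_i\psi_i(x^*)/2$ to $E$, and its two copies contribute exactly this amount. Its contribution to $H$ is divided by 8.

(ii) Before a deletion all scores are at most $16\theta$. The new metric then satisfies $H^+\succeq(1-16\theta)H$, so the remaining scores do not decrease and stay below $32\theta$. The loss in $\Phi$ is at most $-\log(1-16\theta)+300\theta\le320\theta$.

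If the set $S$ is split, then
$$H^+=H-\frac78\sum_{i\in S}b_ib_i^T\succeq\frac18H .$$
The scores of unsplit elements do not decrease and are at most $128\theta$ afterwards. A copy of element $i$ has score between $\sigma_i/16>\theta$ and $\sigma_i/2$. By induction, no score ever exceeds $128\theta$.

The eigenvalues $\xi$ of $H^{-1/2}(\sum_{i\in S}b_ib_i^T)H^{-1/2}$ lie in $[0,1]$, and on this interval concavity gives $\log(1-7\xi/8)\ge-\xi\log8$. Hence $\log\det H$ falls by at most
$$\log8\sum_{i\in S}\sigma_i\le267\theta|S|.$$
The second term of $\Phi$ rises by at least $300\theta|S|$.

(iii) Since $E\ge0$, there are finitely many deletions. By (i), (ii), and (2.3), there are then finitely many splittings. By Lemma 2.1, each move is followed by a deletion or by termination. The final state is balanced by construction. ∎

## 3. The algorithm.

The input consists of $x^0$, $R$, $\mu$, and a number $N\ge1$ of iterations. We interpret $1/0$ as $+\infty$.

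**Variable metric bundle algorithm.**

*Step 0 (initialization).* Call the oracle at $x^0$. If $g(x^0)=0$, return $x^0$ and $\hat\varepsilon=0$. Otherwise take an empty bundle and set
$$x=p=x^0,\quad\gamma=1,\quad\kappa=\frac{R^2}{\theta N},\quad t=\frac12,\quad W=W_0:=\min\Big\{\frac{R}{2\|g(x^0)\|},\frac1\mu\Big\}.$$

*Step 1 (oracle call).* Call the oracle at $y=(1-t)x+tp$ and let $g=g(y)$. Let $x^+=y$ if $f(y)<f(x)$, and $x^+=x$ otherwise. Define
$$\psi(v)=f(x^+)-f(y)-g^T(v-y),\qquad w=\min\Big\{\frac{tW}{2},\sqrt{\frac{\theta\gamma\kappa}{g^TH^{-1}g}}\Big\},\qquad b=\frac{wg}{\sqrt{\gamma\kappa}} .$$
The iteration is *long* if $w=tW/2$, and *short* otherwise. A short iteration is *deep* if $w\psi(p)<-\kappa/64$.

*Step 2 (update).* Set
$$z:=z-2BH^{-1}b,\qquad p:=p-\frac{2w}{\gamma}H^{-1}g,\qquad W:=W+w,\qquad x:=x^+ .$$
Then, if the iteration is short and not deep, *insert* the element $(\psi,w,0)$. Set $t:=t/2$ after a short iteration and $t:=\min\{2t,1/2\}$ after a long one.

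*Step 3 (rescaling).* If $\mu W\ge3\gamma$, set $\gamma:=4\gamma$, $\kappa:=2\kappa$, and $p:=(p+3x)/4$.

*Step 4 (balancing).* Run the balancing procedure. If fewer than $N$ iterations have been made, go to Step 1. Otherwise return $x$ and
$$\hat\varepsilon=3R^2\sqrt\gamma/W .$$

A run makes at most $N+1$ oracle calls. We write $t_k$ for the value of $t$ used in Step 1 of iteration $k$, and $x^k$, $W_k$ for the values of $x$, $W$ after that iteration. Note that $W_{k-1}\le W_k\le\frac54W_{k-1}$. The cut defined in Step 1 satisfies
$$\psi(v)\ge f(x^+)-f(v)\ \text{ for all }v,\qquad(1-t)\psi(x)+t\psi(p)=\psi(y)\le0.\tag{3.1}$$

LEMMA 3.1. *Applied to a balanced state, Steps 1 and 2 produce a state whose scores are at most $16\theta$. They change $E$ by at most $2\theta\kappa$, and by at most $2\theta\kappa-\kappa/32$ if the iteration is deep. An insertion raises $\log\det H$ by $\log(1+\theta)$ and raises $\Phi$ by at least $\theta/2$. Without an insertion, $H$ and $\Phi$ do not change.*

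*Proof.* We have $b^TH^{-1}b\le\theta$, with equality in a short iteration. Let $\zeta=-2BH^{-1}b$. Then $B^T\zeta+2b=2H^{-1}b$, so the displacement of $p$ is $-\sqrt{\kappa/\gamma}\,(B^T\zeta+2b)$, and
$$\|\zeta\|^2+\|B^T\zeta+2b\|^2=4b^TH^{-1}b\le4\theta .$$
In particular $|z_i+\zeta_i|\le1/2$. Also $\psi(x^*)\ge f(x^+)-f^*\ge0$ by (3.1).

Expand as in Lemma 2.1 and use $r=0$. The first term of $E$ and the terms of the old elements change together by at most
$$2w\big(\psi(p)-\psi(x^*)\big)+2\theta\kappa .$$
An inserted element adds $w\psi(x^*)$. The second term of $E$ changes by
$$w(f(x^+)-f^*)-W(f(x)-f(x^+))\le w\psi(x^*)-W(f(x)-f(x^+)).$$
The total change is therefore at most
$$2\theta\kappa+2w\psi(p)-W(f(x)-f(x^+)).$$
By (3.1), $t\psi(p)\le f(x)-f(x^+)$. Since $2w\le tW$, the total is at most $2\theta\kappa$. In a deep iteration $2w\psi(p)<-\kappa/32$, which gives the stronger bound.

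An insertion multiplies $\det H$ by $1+\theta$. The new element has score $\theta/(1+\theta)<\theta$, and no old score increases. Since $D=\operatorname{tr}(I-H^{-1})$ does not decrease, the total loss in the old scores is at most the new score. Hence $\sum_i\min\{\sigma_i,\theta\}$ does not decrease. ∎

LEMMA 3.2. *A rescaling does not increase any score. It lowers $\Phi$ by at most $307D$ and lowers $\log\det H$ by at least $7D/8$, where $D$ is evaluated just before it. If (1.3) holds and $x\in\Omega$, it does not increase $E/\kappa$.*

*Proof.* Each $b_i$ is divided by $\sqrt8$, so its new score is $b_i^T(8I+B^TB)^{-1}b_i\le\sigma_i$. For $\lambda\ge0$,
$$\frac78\,\frac{\lambda}{1+\lambda}\le\log\frac{1+\lambda}{1+\lambda/8}\le\frac{7\lambda}{1+\lambda}.$$
The second term of $\Phi$ is at most $300D$, so the claims about $\Phi$ and $H$ follow.

By convexity of the squared norm, the first term of $E$ increases by at most
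$$\frac{3\gamma}{2}\|x-x^*\|^2\le\frac{3\gamma}{\mu}(f(x)-f^*)\le W(f(x)-f^*).$$
The terms $\kappa z_i^2/2$ double, and nothing else changes. Thus $E$ at most doubles, while $\kappa$ doubles. ∎

By Lemmas 2.2, 3.1, and 3.2, the algorithm is well defined and every iteration starts from a balanced state.

## 4. Global estimates.

In this section $f$ is any convex function satisfying (1.3) and $\|x^0-x^*\|\le R$. From now on we disregard the trivial case $g(x^0)=0$. Let $J$ be the number of rescalings, and let $D_1,\dots,D_J$ be the values of $D$ just before them. Let $h$ be the number of deletions plus the number of deep iterations.

THEOREM 4.1. *All oracle calls are made in $\Omega$, $h\le96\theta N$, and the output satisfies $f(x)-f^*\le\hat\varepsilon$.*

*Proof.* Initially $E\le R^2/2+W_0\|g(x^0)\|R\le R^2$, so $E/\kappa\le\theta N$. As long as the incumbents stay in $\Omega$, Lemmas 2.2, 3.1, and 3.2 show that $E/\kappa$ gains at most $2\theta$ per iteration. Since $\kappa=\sqrt\gamma R^2/(\theta N)$ throughout,
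$$E\le3\theta N\kappa=3R^2\sqrt\gamma .\tag{4.1}$$
This gives $\|p-x^*\|^2\le6R^2$, so $p\in\Omega$. The next trial point and incumbent then lie in $\Omega$, and (4.1) holds throughout by induction.

Each of the $h$ events lowers $E/\kappa$ by a further $1/32$, so $h/32\le3\theta N$. Finally, $W(f(x)-f^*)\le E$, and (4.1) gives the last claim. ∎

It remains to show that $\hat\varepsilon$ is small. The next lemma says that a long run must produce large determinants or a large $W$.

LEMMA 4.2. *At most $20N$ elements are split, so the bundle never has more than $21N$ elements. At the end of the run,*
$$N\le C\Big(\log\det H+\sum_{j=1}^JD_j+\log\frac W{W_0}\Big).\tag{4.2}$$

*Proof.* The nonnegative quantity $\log\det H$ starts at zero and increases only at insertions, by at most $\theta N$ in total. Hence $\Phi\le301\theta N$ at all times, and Lemma 3.2 gives $\sum_jD_j\le\frac87\theta N$.

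Let $N_1$ be the number of short iterations and $N_2$ the number of elements split. Every short iteration is deep or makes an insertion. Adding up the changes in $\Phi$ gives, at the end of the run,
$$\frac\theta2N_1+33\theta N_2\le\Phi+320\theta h+307\sum_jD_j.\tag{4.3}$$
The right side is at most $653\theta N$, so $N_2\le20N$. From (4.3), (2.3), and $640h\le0.07N$ we also get
$$N_1\le0.07N+\frac{614}{\theta}\Big(\log\det H+\sum_jD_j\Big).$$

A long iteration with $t<1/2$ undoes one halving of $t$, so there are at most $N_1$ of these. A long iteration with $t=1/2$ multiplies $W$ by $5/4$. Thus $N\le2N_1+5\log(W/W_0)$, and (4.2) follows. ∎

In particular, a run performs $O(N)$ splittings, deletions, and moves. It can therefore be carried out with $O(N)$ matrix factorizations.

LEMMA 4.3. *For every $k$, $\ \sum_{j=1}^kt_j\sqrt{W_j}\le23\sqrt{W_k}$.*

*Proof.* Put $u_j=t_j\sqrt{W_j}$. In a long iteration,
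$$\sqrt{W_j}-\sqrt{W_{j-1}}\ge\frac{t_jW_{j-1}}{4\sqrt{W_j}}\ge\frac{u_j}{5}.$$
So the sum of $u_j$ over long iterations $j\le k$ is at most $5\sqrt{W_k}$. Moreover, $u_{j+1}\le0.6u_j$ if iteration $j$ is short, and $u_{j+1}\le2.3u_j$ if it is long. Since $u_1\le\frac12\sqrt{W_k}$,
$$\sum_{j\le k}u_j\le\frac12\sqrt{W_k}+0.6\sum_{j\le k}u_j+1.7\cdot5\sqrt{W_k}.$$
Rearranging proves the claim. ∎

An element *originates in iteration $i$* if it was inserted in that iteration or descends by splitting from the element inserted then. If $y$ and $g$ are the data of that iteration, the linearization error of the element at $v$ is
$$e(v)=f(v)-f(y)-g^T(v-y)\ge0.$$
Balancing forces this error to grow slowly along the incumbents.

LEMMA 4.4. *Consider any moment of iteration $k$ after Step 2. Let $(\psi,w,z)$ be an element of the current bundle that originates in iteration $i$. With the current values of $w$ and $\kappa$,*
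$$w\,e(x^s)\le\frac\kappa4\min\{1,\ t_i+\dots+t_s\}\qquad\text{for }i\le s\le k.$$

*Proof.* For $s\ge i$ we have $f(x^s)\le f(x^i)$, so $0\le e(x^s)\le\psi(x^s)$. It suffices to bound $\psi(x^s)$. Put $\tau=\kappa/(4w)$. Weights never increase and $\kappa$ never decreases, so this ratio was at most $\tau$ at all earlier times, for the element and for its ancestors.

If $x^i$ is the trial point of iteration $i$, then $\psi(x^i)=0$. Otherwise $x^i=x^{i-1}$. Since iteration $i$ is not deep, (3.1) gives
$$\psi(x^i)\le-\frac{t_i}{1-t_i}\psi(p)\le t_i\tau .$$

At the start of each iteration $s$ with $i<s\le k$, the element or one of its ancestors belongs to a balanced bundle. Then $\psi(p)\le\tau$ by (2.1). Hence either $x^s=x^{s-1}$ or
$$\psi(x^s)\le(1-t_s)\psi(x^{s-1})+t_s\tau .$$
Both bounds follow by induction on $s$. ∎

## 5. Rates under a moving space decomposition.

We first verify Assumption A for the examples in the introduction. A bound $G$ always exists because $\Omega$ is compact.

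PROPOSITION 5.1. *A convex function $f$ satisfies (1.2), with codimension at most $m$, in each of the following cases.*

(i) *$f=\max_{j\le m}f_j$, and each $\nabla f_j$ is $L$-Lipschitz.*

(ii) *On the ball of radius $4R$ about $x^*$, $f=\varphi\circ c$, where $c$ maps into $\mathbb R^m$ and has a $\beta$-Lipschitz Jacobian, and $\varphi$ is $K$-Lipschitz on the image. Here $L=K\beta$.*

(iii) *As in [13], $\mathbb R^n$ is covered by $m$ nonempty sets $X_j$, and $f(v)\le f(y)+g(y)^T(v-y)+\frac{L_0}2\|v-y\|^2$ whenever $v$ and $y$ lie in the same $X_j$. Here $L=4L_0$.*

*Proof.* In (i), let $V(x)$ be spanned by the vectors $\nabla f_j(x)$. In (ii), let $U(x)=\ker c'(x)$. In both cases (1.2) follows from Taylor's formula.

In (iii), choose for each $j$ a sequence in $X_j$ whose distance to $x$ tends to $\operatorname{dist}(x,X_j)$. Along a subsequence, the points converge to some $y_j$ and their subgradients to some $g_j\in\partial f(y_j)$. Let $V(x)$ be spanned by the $g_j$. If $d\in U(x)$ and $x+d\in X_j$, then $\|y_j-x\|\le\|d\|$, and
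$$f(x+d)\le f(y_j)+g_j^T(x-y_j)+2L_0\|d\|^2\le f(x)+2L_0\|d\|^2 .\qquad∎$$

For example, let $f$ be the largest eigenvalue of a symmetric matrix that depends affinely on $x$, and let its multiplicity at $x^*$ be $q$. Near $x^*$, restrict the matrix to the invariant subspace of its $q$ largest eigenvalues, using a smooth orthonormal basis. For small $R$ this gives case (ii) with $m=q(q+1)/2$. At the other extreme, every convex function satisfies (1.2) with $m=n$ and $L=0$.

The next lemma is the only place where (1.2) is used in the analysis.

LEMMA 5.2. *Suppose Assumption A holds. If $x\in\Omega$, $e\ge0$, and $f(v)\ge f(x)-e+g^T(v-x)$ for all $v$, then*
$$\operatorname{dist}(g,V(x))^2\le2Le+4e^2/R^2 .$$

*Proof.* Assume $g\notin V(x)$. Take $d$ of length $\rho\le R$ along the projection of $g$ on $U(x)$. Comparing the hypothesis at $v=x+d$ with (1.2) gives
$$\operatorname{dist}(g,V(x))\le e/\rho+L\rho/2.$$
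If $2e<LR^2$, the infimum of the right side over $0<\rho\le R$ is $\sqrt{2Le}$. Otherwise $\rho=R$ gives at most $2e/R$. ∎

We now bound the determinant generated by vectors that drift slowly away from a moving subspace.

LEMMA 5.3. *Let $l\ge1$, and let $V_1,\dots,V_k$ be subspaces of dimension at most $l$, with $V_k=\{0\}$. Suppose that vectors $v_i$ and nonnegative numbers $a_i,\eta_i$ satisfy*
$$\operatorname{dist}(v_i,V_s)^2\le a_i(a_i+\dots+a_s)+\eta_i\qquad\text{for }1\le i\le s\le k.\tag{5.1}$$
*Then, with $\eta=\sum_i\eta_i$,*
$$\log\det\Big(I+\sum_iv_iv_i^T\Big)\le(4l+\eta)\Big(1+\frac1{\sqrt l}\sum_ia_i\Big).$$

*Proof.* Put $\alpha=\sqrt l$, $\rho_s=e^{-a_s/\alpha}$, and $A_{is}=a_i+\dots+a_s$. Define
$$Z_0=0,\qquad Z_s'=Z_{s-1}+v_sv_s^T,\qquad Z_s=\rho_sZ_s'=\sum_{i\le s}e^{-A_{is}/\alpha}v_iv_i^T .$$
We have $ue^{-u/(2\alpha)}\le\alpha$ for $u\ge0$. By (5.1), the trace of the compression of $Z_s$ to $V_s^\perp$ is therefore at most
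$$\eta+\alpha\sum_{i\le s}a_ie^{-A_{is}/(2\alpha)}\le\eta+\alpha\int_0^\infty e^{-u/(2\alpha)}\,du=\eta+2l.\tag{5.2}$$

Compress $Z_s'$ to the orthogonal complement of $V_{s-1}+\mathbb Rv_s$, where $V_0=\{0\}$. By (5.2) and eigenvalue interlacing, the eigenvalues of $Z_s'$ other than the $l+1$ largest have sum at most $\eta+2l$. For $\lambda\ge0$ and $0<\rho\le1$,
$$\log\frac{1+\lambda}{1+\rho\lambda}\le\min\{1,\lambda\}\log\frac1\rho .$$
It follows that
$$\log\det(I+Z_s')-\log\det(I+Z_s)\le(4l+\eta)a_s/\alpha.\tag{5.3}$$

Since $Z_{s-1}\preceq\sum_{i<s}v_iv_i^T$, the formula for the determinant of a rank-one update gives
$$\begin{aligned}\log\det\Big(I+\sum_iv_iv_i^T\Big)&\le\sum_s\log\big(1+v_s^T(I+Z_{s-1})^{-1}v_s\big)\\&=\log\det(I+Z_k)+\sum_s\big[\log\det(I+Z_s')-\log\det(I+Z_s)\big].\end{aligned}$$
Because $V_k=\{0\}$, (5.2) gives $\log\det(I+Z_k)\le\operatorname{tr}Z_k\le\eta+2l$. Now apply (5.3). ∎

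LEMMA 5.4. *Suppose Assumption A and (1.3) hold. At any moment of an iteration after Step 2,*
$$D\le C\big(m+\sqrt{mLW/\gamma}\big),\tag{5.4}$$
$$\log\det H\le C\big(m+\sqrt{mLW/\gamma}\big)+2m\log\Big(1+\frac{GW}{m\sqrt{\gamma\kappa}}\Big).\tag{5.5}$$

*Proof.* Let $k$ be the current iteration. For $i\le k$, let $g^i$ be the subgradient obtained in iteration $i$, and let $S_i$ be the set of current elements that originate in it. Then
$$\sum_{c\in S_i}w_c\le W_i-W_{i-1}\le t_iW_i.$$
With the current $\gamma$ and $\kappa$, define
$$v_i=\Big(\frac1{\gamma\kappa}\sum_{c\in S_i}w_c^2\Big)^{1/2}g^i,\qquad a_i=t_i\sqrt{\frac{LW_i}{\gamma}},\qquad\eta_i=\frac{|S_i|}{4\theta N}.$$
Then $H=I+\sum_iv_iv_i^T$. For $i\le s\le k$, Lemmas 4.4 and 5.2 give
$$\operatorname{dist}(v_i,V(x^s))^2\le\sum_{c\in S_i}\Big[\frac{Lw_c}{2\gamma}(t_i+\dots+t_s)+\frac{\kappa}{4\gamma R^2}\Big]\le a_i(a_i+\dots+a_s)+\eta_i .$$
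The last inequality uses the monotonicity of $W_j$ and $\kappa/\gamma\le R^2/(\theta N)$. By Lemmas 4.2 and 4.3,
$$\sum_i\eta_i\le6/\theta,\qquad\sum_ia_i\le23\sqrt{LW/\gamma}.$$

Let $P$ be the orthogonal projector on $U(x^k)$. Lemma 5.3 applies to the vectors $Pv_i$ and the subspaces $PV(x^s)$, for any $l\ge1$ that bounds their dimensions. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H-I$, padded with zeros. By interlacing,
$$\sum_{j>m}\log(1+\lambda_j)\le\log\det\big(I+P(H-I)P\big)\le C\big(l+\sqrt{lLW/\gamma}\big).\tag{5.6}$$

Take $l=m$. The $m$ largest eigenvalues contribute at most $m$ to $D$, so (5.4) follows. The triangle inequality for the nuclear norm gives
$$\sum_j\sqrt{\lambda_j}\le\sum_i\|v_i\|\le GW/\sqrt{\gamma\kappa}.$$
Since $\log(1+\lambda)\le2\log(1+\sqrt\lambda)$, concavity of the logarithm bounds $\sum_{j\le m}\log(1+\lambda_j)$ by the last term of (5.5). ∎

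We can now prove the main result.

THEOREM 5.5. *Let $f$ be convex, let $\|x^0-x^*\|\le R$, and suppose that Assumption A and (1.3) hold. There is an absolute constant $C_0$ such that, for every $\varepsilon>0$, the output of the algorithm satisfies*
$$f(x)-f^*\le\hat\varepsilon\le\varepsilon$$
*in each of the following cases:*

(i) *$\mu=0$ and*
$$N\ge C_0\left[\sqrt{\frac{mLR^2}{\varepsilon}}+m\log\Big(2+\frac{GR}{\sqrt m\,\varepsilon}\Big)\right];$$

(ii) *$\mu>0$ and*
$$N\ge C_0\left[\Big(m+\sqrt{\frac{mL}\mu}\Big)\log\Big(2+\frac{\mu R^2}{\varepsilon}\Big)+m\log\Big(2+\frac G{\mu R}\Big)\right].$$

*Proof.* By Theorem 4.1, it suffices to assume $\hat\varepsilon>\varepsilon$ and to bound $N$ by a constant times the bracket.

(i) Here $J=0$, $\gamma=1$, and $W<3R^2/\varepsilon$. Put $X=2+GR/(\sqrt m\,\varepsilon)$. Then
$$1+\frac{GW}{m\sqrt\kappa}\le X\Big(1+\frac Nm\Big),\qquad\frac W{W_0}\le\frac{6GR}{\varepsilon}\le6\sqrt m\,X .$$
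By (4.2) and (5.5),
$$N\le C\Big[\sqrt{mLR^2/\varepsilon}+m\log X+m\log(1+N/m)\Big].$$
For a suitable absolute constant $C'$ we have $Cm\log(1+N/m)\le N/2+C'm$. The last term can therefore be absorbed, which proves (i).

(ii) By induction, every iteration starts with $\mu W<3\gamma$. Hence $W\le4\gamma/\mu$ at all times, and (5.4) gives
$$D_j\le C(m+\sqrt{mL/\mu})\quad\text{for every }j.$$
At the end of the run, $\gamma=4^J$ and $\kappa=2^JR^2/(\theta N)$. With $Y=2+G/(\mu R)$ we obtain
$$1+\frac{GW}{m\sqrt{\gamma\kappa}}\le2^{J/2}\,Y\Big(1+\frac Nm\Big),\qquad\frac W{W_0}\le4^{J+2}\,Y .$$
Use these bounds in (5.5) and (4.2), and absorb $m\log(1+N/m)$ as before. The result is
$$N\le C\Big[(J+1)\big(m+\sqrt{mL/\mu}\big)+m\log Y\Big].$$
If $J\ge1$, the last rescaling shows that $\mu W\ge3\cdot4^{J-1}$, and so $\varepsilon<\hat\varepsilon\le4\mu R^22^{-J}$. In all cases, then, $J+1\le C\log(2+\mu R^2/\varepsilon)$. ∎

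*Remark 5.1.* The number $\hat\varepsilon$ is computable. Running the algorithm with $N=1,2,4,\dots$ until $\hat\varepsilon\le\varepsilon$ therefore attains (1.4) or (1.5) without knowledge of $m$, $L$, or $G$. The bound holds simultaneously for all triples $(m,L,G)$ that satisfy Assumption A.

When the nonsmooth directions are fixed, the same algorithm avoids the factor $\sqrt m$.

COROLLARY 5.6. *In Theorem 5.5, suppose that $f(x)=f_0(x)+\varphi(Ax)$, where $\nabla f_0$ is $L$-Lipschitz and the unknown matrix $A$ has rank less than $m$. Then the conclusion holds with $mL$ replaced by $L$ under both square roots.*

*Proof.* Take $V(x)=\operatorname{range}A^T+\mathbb R\nabla f_0(x)$. The subspaces $PV(x^s)$ in Lemma 5.4 then have dimension at most one, so (5.6) holds with $l=1$. Thus (5.4) and (5.5) hold with $\sqrt{LW/\gamma}$ in place of $\sqrt{mLW/\gamma}$. The proof of Theorem 5.5 is otherwise unchanged. ∎

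Finally we return to the inner problem of [15], with the matrix $M=\lambda I$ and $\lambda>0$. That problem asks for close lower and upper estimates of
$$F_M(x)=\min_y\Big\{f(y)+\frac\lambda2\|y-x\|^2\Big\}.$$

COROLLARY 5.7. *Let $f$ be convex and let $R=\|g(x)\|/\lambda$. Suppose that the conditions of Assumption A hold with $\Omega$ replaced by the ball of radius $4R$ about $x$. Then*
$$O\Big(\big(m+\sqrt{mL/\lambda}\big)\log\big(2+G^2/(\lambda\varepsilon)\big)\Big)$$
*oracle calls suffice to compute a point $a$ and a number $\check F$ with*
$$\check F\le F_M(x)\le f(a)+\frac\lambda2\|a-x\|^2\le\check F+\varepsilon .$$

*Proof.* If $\|g(x)\|^2\le2\lambda\varepsilon$, take $a=x$ and $\check F=f(x)-\|g(x)\|^2/(2\lambda)$.

Otherwise apply Remark 5.1 to $\phi(y)=f(y)+\frac\lambda2\|y-x\|^2$, starting from $x$ with $\mu=\lambda$. By strong convexity, the minimizer of $\phi$ lies within distance $R$ of $x$. The subspaces $U(y)\cap(y-x)^\perp$ show that $\phi$ satisfies Assumption A with parameters $(m+1,L+\lambda,5G)$. Since $\sqrt{2\lambda\varepsilon}<\lambda R\le G$, (1.5) gives the stated count. Take the output as $a$, and set $\check F=\phi(a)-\hat\varepsilon$. ∎

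## 6. Lower bounds.

In this section $x^0=0$. A method is any deterministic rule that makes at most $N$ oracle calls and then returns a point $\bar x$. We may choose both the function and the subgradients that the oracle returns.

The first construction takes a maximum of copies of Nesterov's quadratic [18] on orthogonal blocks. Sums of such copies are used in [10].

THEOREM 6.1. *Let $L\ge2\mu>0$, $R>0$, and $m\le N\le n/8$. For every method there is a maximum $f$ of $m$ quadratics, with Hessians between $\mu I$ and $LI$, such that $\|x^*\|=R$ and*
$$f(\bar x)-f^*\ge\frac{\mu R^2}{8}\exp\Big(-\frac{17N}{\sqrt{mL/\mu}}\Big).$$
*Its subgradients on $\Omega$ have norm at most $(3L+2\sqrt m\,\mu)R$.*

*Proof.* Let $k=\lceil2N/m\rceil\le3N/m$ and $\beta=(L-\mu)/4$. Define $\rho\in(0,1)$ by $(1-\rho)^2/\rho=m\mu/\beta$. For $u\in\mathbb R^{2k}$ put
$$q(u)=\frac\beta2\Big[(a-u_1)^2+\sum_{i<2k}(u_i-u_{i+1})^2+(1-\rho)u_{2k}^2\Big].$$
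Then $0\preceq\nabla^2q\preceq4\beta I$. Direct substitution shows that the vector $u^*$ with $u_i^*=a\rho^i$ satisfies $\nabla q(u^*)=-m\mu u^*$. Choose $a$ so that $m\|u^*\|^2=R^2$.

Let $Q_1,\dots,Q_m$ be $n\times2k$ matrices whose columns together are orthonormal, and set
$$f(x)=\max_{j\le m}q(Q_j^Tx)+\frac\mu2\|x\|^2 .$$
At $x^*=\sum_jQ_ju^*$ all pieces are active and their gradients have mean zero, so $x^*$ is the minimizer. These gradients have norm at most $(\sqrt m+1)\mu R$, which gives the bound on $\Omega$.

We choose the columns while the method runs. Each new column is taken orthogonal to all earlier columns and to all queries so far, including the current one. At a query $x$, the vectors $Q_j^Tx$ are therefore already determined. Take the smallest maximizing index $j$, choose the next column of $Q_j$ if one is still missing, and return the value and gradient of piece $j$. Since $\nabla^2q$ is tridiagonal, this gradient involves only columns that have been chosen. At the end, choose the remaining columns orthogonal to $\bar x$ as well. There is enough room because $2km+N+1\le8N$.

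At least $m/2$ blocks received at most $k$ columns during the run. Hence
$$\|\bar x-x^*\|^2\ge\frac m2\sum_{i>k}(u_i^*)^2=\frac{R^2}2\,\frac{\rho^{2k}}{1+\rho^{2k}}\ge\frac{R^2\rho^{2k}}4 .$$
Also $\log(1/\rho)\le(1-\rho)/\sqrt\rho\le\sqrt{8m\mu/L}$. The result follows from strong convexity, $2k\le6N/m$, and $6\sqrt8<17$. ∎

The second bound is the classical one of Nemirovski and Yudin [16]. We include a proof of the unconstrained form that we need.

THEOREM 6.2. *Let $n\ge m$ and $G,R>0$. For every method there is a $G$-Lipschitz convex function of the first $m$ coordinates, with a minimizer of norm at most $R$, such that*
$$f(\bar x)-f^*\ge\frac{GR}{8\sqrt m}\,16^{-(N+1)/m}.$$

*Proof.* Put $G_k=4^{-k}G$, $R_k=4^{-k}R/\sqrt m$, and $\nu_k=\frac2{15}G_kR_k$. We maintain integers $k_i$ and centers $c_i$, all initially zero, and the function
$$\phi(x)=\max_{i\le m}\{\nu_{k_i}+G_{k_i}|x_i-c_i|\}.$$
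To *refine* coordinate $i$ with sign $s=\pm1$ is to subtract $sR_{k_i}/2$ from $c_i$ and then increase $k_i$ by one. Since $\nu_{k+1}+G_{k+1}R_k/2=\nu_k$, refinement never increases $\phi$.

At a query, choose $i$ and $s$ so that the affine minorant $\nu_{k_i}+G_{k_i}s(x_i-c_i)$ of $\phi$ is exact there. Record this minorant and refine $i$ with sign $s$. Answer with the value and gradient of the earliest recorded function that is largest at the query. Treat $\bar x$ as one more query, and then let $k=\min_ik_i\le(N+1)/m$. Refine every coordinate once more, and let $f$ be the maximum of the final $\phi$ and all recorded functions.

Because $\phi$ only decreases, all answers are valid for $f$, and $f(\bar x)\ge\nu_k$. The final center has norm at most $R$. At that center, a function recorded at level $j$ is at most
$$\nu_j+G_j(-R_j/2+R_j/6)<0.$$
So the final center minimizes $f$, and $f^*=\nu_{k+1}$. The gap is at least $\nu_k-\nu_{k+1}=G_kR_k/8$. ∎

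COROLLARY 6.3. *Let $L>0$, $G\ge4LR$, and $n\ge\max\{m,8N\}$. Consider the convex functions that satisfy Assumption A and $\|x^*\|\le R$.*

(i) *If $\varepsilon\le2^{-11}GR/\sqrt m$ and a method attains error at most $\varepsilon$ on all of them, then $N$ is at least a positive absolute constant times the expression in (1.4).*

(ii) *If $L\ge2m\mu>0$, $N\ge m$, and a method attains error at most $\varepsilon$ on all of them that satisfy (1.3), then*
$$N\ge\frac1{34}\Big(m+\sqrt{\frac{mL}{\mu}}\Big)\log\frac{\mu R^2}{8\varepsilon}.$$

*Proof.* (i) The function in Theorem 6.2 belongs to the class, so
$$N+1\ge m\log_{16}\frac{GR}{8\sqrt m\,\varepsilon}\ge2m.$$
This gives the second term of (1.4) and shows that $N\ge m$. Now apply Theorem 6.1 with $\mu=mL/(2N^2)$. Since $2\sqrt m\,\mu\le L$, that function also belongs to the class. Hence $\varepsilon\ge e^{-13}mLR^2/(16N^2)$, which gives the first term.

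(ii) Apply Theorem 6.1, noting that $2\sqrt m\,\mu\le L$ and $m\le\sqrt{mL/\mu}$. ∎

## 7. Conclusions.

Under Assumption A, a variable metric gives a bundle method the benefit of a space decomposition even though the decomposition is never computed. The guarantees are nonasymptotic, count every oracle call, and do not depend on the number of variables. In the range of Corollary 6.3 they are optimal in order among deterministic methods. They also measure the cost of a moving decomposition. Fixed nonsmooth directions only add a cutting-plane term to the smooth complexity, whereas moving ones can also multiply it by $\sqrt m$.

We have not tried to optimize $\theta$ or the other constants. They are far too conservative for computation, and we make no claim about practical performance. We also leave open whether the same bounds can be reached with only $O(m)$ stored cuts, with constraints, or without knowledge of $R$ and $\mu$.
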